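# Mixing-Universal Prediction of Stationary Random Processes: An Unknown Mixing Rate Squares the Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded stationary process is observed $N$ times. Its one-step predictor function is to be estimated from a list of candidates $f$ with various memories and description complexities $L(f)$. For strong mixing coefficients that decay like $\exp(-cj^\beta)$, Modha and Masry obtained an estimation error of order $L(f)/N^{\beta/(\beta+1)}$. Their estimator must be told $\beta$, and they doubted that complexity regularization could select it from the data. We determine, up to factors $N^{o(1)}$, the cost of not knowing $\beta$. When $\beta$ is known, the error can be lowered to $L(f)/N$ for all candidates of complexity below $N^{\min\{\beta,1\}}$. When $\beta$ is unknown, the best possible error is $L(f)^2/N$. It is attained by one estimator without tuning constants, which selects its own effective number of observations by comparing two separated parts of the sample. The matching lower bound holds already for predictor functions of memory one, and the loss is incurred on 1-dependent processes. It follows that a single estimator can attain the Modha–Masry bound for all $\beta\in(0,B]$ if and only if $B\le1$.

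KEY WORDS: Time series prediction, strong mixing, effective number of observations, memory-universality, oracle inequalities, price of adaptation, Gibbs distributions, replicability.

## I Introduction

A forecaster who fits a model to a time series must decide how much the observations are worth, since dependent data may support fewer parameters than independent data. We study whether the data can make this decision. Let $\{X_i\}_{i=-\infty}^{\infty}$ be a bounded stationary process, and let $m_\infty$ be its predictor function, the conditional mean of $X_0$ given the whole past. Given $X_1,\dots,X_N$, we wish to estimate $m_\infty$ with a small integrated mean-squared error $r(\cdot)$.

Modha and Masry [17] treated this problem by complexity regularization [3], for strong mixing coefficients bounded by $\bar\alpha\exp(-cj^\beta)$. Once their parametric families are discretized into a list of candidates, their Theorem 5.2 takes the form

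$$
E[r(\hat m)]\le C\min_f\left\{r(f)+\frac{L(f)}{N^{\beta/(\beta+1)}}\right\}. \tag{1}
$$

The minimum runs over memories as well as dimensions, so the estimator is memory-universal. The denominator, which they call the effective number of observations, also enters the definition of the estimator. Hence $\beta$ must be known. In their Remark 6.7 they contrast $\beta$ with smoothness, dimension and memory, as a parameter that does not seem open to data-driven selection. Later oracle inequalities under strong mixing are still calibrated with knowledge about $\beta$; see, for example, [11].

This leaves two questions.

1. Is there a *mixing-universal* estimator, that is, one which chooses a valid effective number of observations knowing nothing about the mixing rate?
2. What is the least accuracy that such an estimator must give up?

We answer both. Our estimator works in two steps.

1. For each trial value $\lambda$ of the effective number of observations, weight each candidate by $\exp(-L(f)-\lambda\times\text{empirical loss})$. Do this separately on two distant parts of the sample.
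2. Take the largest $\lambda$ for which the two weightings have Hellinger affinity at least $1/2$, and average the candidates.

Either part of the sample may be misled by a candidate that fits it by luck. However, distant parts of a strongly mixing process are very unlikely to be misled in the same way. The affinity is an inner product, and Grothendieck's inequality turns this observation into a bound that does not depend on the number of candidates.

Agreement has a cost. To reach accuracy $\varepsilon$ with a candidate of complexity $L$, one needs $\lambda\ge L/\varepsilon$. The two weightings agree when $\lambda^2\varepsilon/N$ is small. Together these conditions give $\varepsilon\approx L^2/N$.

Our main result is that this square belongs to the problem and not to the method. Up to factors $N^{o(1)}$, the last term in (1) can be replaced by

$$
\frac{L(f)}{N}\ \text{ if $\beta$ is known},\qquad \frac{L(f)^2}{N}\ \text{ if $\beta$ is unknown},
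$$

for candidates of complexity below $N^{\min\{\beta,1\}}$, and the second expression cannot be improved (Theorems 3.1, 3.3 and 4.1). In particular, the doubt expressed in [17] is justified exactly when the range of possible exponents is $(0,B]$ with $B>1$ (Corollary 4.2). Earlier work is reviewed in Remark 5.1.

Section II fixes the notation and assumptions. Section III presents the estimators and their risk bounds, and Section IV the lower bound. Section V discusses the results. The main proofs are in Section VI.

## II Preliminaries

Write $X_{(i,j)}=(X_i,\dots,X_j)$, and let $\mathcal F_{(i,j)}$ be the $\sigma$-algebra that it generates. The strong mixing coefficient is

$$
\alpha(j)=\sup\{|P[A\cap B]-P[A]P[B]|: A\in\mathcal F_{(-\infty,0)},\ B\in\mathcal F_{(j,\infty)}\}.
$$

**ASSUMPTION 2.1 (mixing rate)** *For some positive $\bar\alpha$, $c$ and $\beta$, we have $\alpha(j)\le\bar\alpha\exp(-cj^\beta)$ for all $j\ge1$.*

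**ASSUMPTION 2.2 (boundedness)** *The process is stationary and $|X_0|\le1$.*

Put $\beta'=\min\{\beta,1\}$. A *list* $\Gamma$ is a countable collection of Borel functions $f:[-1,1]^{p(f)}\to[-1,1]$, with memories $p(f)$ and complexities $L(f)\ge1$, such that

$$
\sum_{f\in\Gamma}e^{-L(f)}\le1. \tag{2}
$$

The nets of [17, Section V], taken over all memories and dimensions, are an example.

Let $k=\lceil\ln N\rceil$, the largest memory suggested in [17]. Let $\Gamma_N$, assumed nonempty, consist of the members of $\Gamma$ with memory at most $k$. We regard them as functions of $k$ variables. For $0<\eta<\beta'$, define the finite set

$$
\Gamma_N(\eta)=\{f\in\Gamma_N: L(f)\le N^{\beta'-\eta}\}.
$$

For small $\eta$ and large $N$, it contains every candidate for which (1) says anything.

For a function $f$ of $k$ variables and an interval of integers $I$, write

$$
f_i=f(X_{(i-k,i-1)}),\qquad \mu_i=m_\infty(X_{(-\infty,i-1)}),
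$$

$$
r(f)=E(f_0-\mu_0)^2,\qquad \hat R_I(f)=\frac1{|I|}\sum_{i\in I}(X_i-f_i)^2 .
$$

An *estimator of memory $k$* maps the sample to a function $\hat m$ of $k$ variables. As in [17], $r(\hat m)$ is computed with the sample held fixed, that is, on an independent copy of the process.

The phrase "for large $N$" means for $N\ge N_0$, where $N_0$ depends only on $\bar\alpha,c,\beta$ and the fixed exponents in the statement. It does not otherwise depend on the process, and it never depends on the list. In particular, the list may change with $N$.

## III Predictor Estimation from a List

### A Known Mixing Exponent

We first establish the benchmark. Given $\beta$ and $\eta$, let $\tilde m_N$ minimize

$$
\hat R_{\{k+1,\dots,N\}}(f)+N^{\eta/2-1}L(f)
$$

over $\Gamma_N(\eta)$, assumed nonempty.

**THEOREM 3.1 ($\beta$ is known)** *Let Assumptions 2.1 and 2.2 hold, and let $0<\eta<\beta'$. For large $N$,*

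$$
E[r(\tilde m_N)]\le\min_{f\in\Gamma_N(\eta)}\left\{(1+\eta)\,r(f)+N^\eta\,\frac{L(f)}N\right\}.
$$

The proof is in Sub-section VI.C. Apart from the factor $N^\eta$, the estimation error is that of independent observations.

### B Unknown Mixing Exponent

The estimator $\hat m_N$ is defined in Figure 1. It uses none of $\bar\alpha$, $c$, $\beta$, $\eta$, or the memory of $m_\infty$.

> **Inputs:** The sample and the list.
>
> **Estimation Scheme:** Let $n=\lfloor N/3\rfloor$, $I_1=\{k+1,\dots,k+n\}$ and $I_2=\{N-n+1,\dots,N\}$. Let $\Lambda$ consist of $0$ and the powers $1,2,4,\dots$ not exceeding $N$.
>
> 1. (two Gibbs distributions) For $\lambda\in\Lambda$ and $j=1,2$, form the probability distribution on $\Gamma_N$
> $$\pi_{j,\lambda}(f)\propto\exp\big(-L(f)-\lambda\hat R_{I_j}(f)\big).$$
> 2. (effective number of observations) Compute
> $$A(\lambda)=\sum_f\sqrt{\pi_{1,\lambda}(f)\pi_{2,\lambda}(f)},\qquad \hat\lambda=\max\{\lambda\in\Lambda:A(\lambda)\ge1/2\}.$$
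>
> **Output:** $\displaystyle\hat m_N=\frac1{A(\hat\lambda)}\sum_f\sqrt{\pi_{1,\hat\lambda}(f)\pi_{2,\hat\lambda}(f)}\;f$.

Figure 1: The mixing-universal estimator. Since $A(0)=1$, the number $\hat\lambda$ is well defined.

The next theorem shows that the observable number $\hat\lambda$ can take the place of $N^{\beta/(\beta+1)}$ in (1).

**THEOREM 3.2 (validity of $\hat\lambda$)** *Let Assumptions 2.1 and 2.2 hold, and let $0<\eta<1$. For large $N$, with probability at least $1-1/N$,*

$$
r(\hat m_N)\le(1+\eta)\min_{f\in\Gamma_N}\left\{r(f)+\frac{L(f)+3\ln N}{\hat\lambda}\right\}+N^{\eta-1},
$$

*where the right side is infinite if $\hat\lambda=0$.*

Combining this with a lower bound on $\hat\lambda$ gives our main upper bound.

**THEOREM 3.3 ($\beta$ is unknown)** *Let Assumptions 2.1 and 2.2 hold, and let $0<\eta<\beta'$. For large $N$,*

$$
E[r(\hat m_N)]\le\min_{f\in\Gamma_N(\eta)}\left\{(1+\eta)\,r(f)+N^\eta\,\frac{L(f)^2}N\right\}.
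$$

Both proofs are in Sub-section VI.C. The predictor function may have infinite memory, and no densities are assumed.

**REMARK 3.1 (memory-universality and consistency)** If $\inf_{f\in\Gamma}r(f)=0$, then Theorem 3.3 gives $E[r(\hat m_N)]\to0$. Suppose further that, for some unknown $q$ and $\sigma$, the candidates of memory $q$ and complexity at most $L$ approximate $m_\infty$ with error $O(L^{-\sigma})$. Optimizing over $L$ gives risk at most $N^{-e+o(1)}$, with the following exponents.

| Bound | Uses $\beta$ | Exponent $e$ |
|---|---|---|
| (1) | yes | $\frac{\sigma}{\sigma+1}\cdot\frac{\beta}{\beta+1}$ |
| Theorem 3.1 | yes | $\min\{\sigma\beta',\frac{\sigma}{\sigma+1}\}$ |
| Theorem 3.3 | no | $\min\{\sigma\beta',\frac{\sigma}{\sigma+2}\}$ |

For every $\beta\le1$, the third exponent is strictly larger than the first.

## IV The Price of Mixing-Universality

### A A Lower Bound

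The next theorem exhibits two families of processes. In the first, the dependence has range one and the predictor function is on the list. In the second, the zero predictor is nearly perfect. Each family is easy by itself, but no estimator does well on both. In this theorem only, $k$ is an arbitrary positive integer.

**THEOREM 4.1 (two incompatible families)** *Let $0<b<1$, $1/N\le a\le1/(4k)$ and $0<\varepsilon\le a$. There are functions $f^1,\dots,f^K$ of memory one, with*

$$
\ln K\le C_b\,N^{b/(1-b)}\sqrt{Na}, \tag{3}
$$

*and two finite families $\mathcal P$ and $\mathcal Q$ of processes with the following properties. Here $C_b$ depends only on $b$.*

*(a) All these processes satisfy Assumption 2.2 and have predictor functions of memory one.*

*(b) Each process in $\mathcal P$ has $\alpha(j)=0$ for $j\ge2$, and $m_\infty\in\{f^1,\dots,f^K\}$.*

*(c) Each process in $\mathcal Q$ has $\alpha(j)\le\exp(-j^b)$ for $j\ge1$, and $r(0)=\varepsilon/4$.*

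*(d) Every estimator $\hat m$ of memory $k$ satisfies*

$$
\frac1\varepsilon\max_{\mathcal P}E[r(\hat m)]+\frac1a\max_{\mathcal Q}E[r(\hat m)]\ge\frac1{50}.
$$

The proof is in Sub-section VI.D. The estimator need not take its values in the list. Since $\alpha(1)\le1/4$ for any process, the members of $\mathcal P$ satisfy $\alpha(j)\le\exp(-j^\beta)$ for every $\beta$.

### B The Smallest Universal Penalty

Let $\mathrm{pen}_N(L)$ be nondecreasing in $L$. Call it *mixing-universal* if every list admits one estimator of memory $\lceil\ln N\rceil$ with the following property. For all $\beta>0$, all $0<\eta<\beta'$ and large $N$,

$$
E[r(\hat m)]\le N^\eta\min_{f\in\Gamma_N(\eta)}\{r(f)+\mathrm{pen}_N(L(f))\} \tag{4}
$$

whenever Assumptions 2.1 and 2.2 hold with $\bar\alpha=c=1$. If the estimator could depend on $\beta$ and $\eta$, Theorem 3.1 would give (4) with the penalty $L/N$.

**COROLLARY 4.1 (the exact price)** *The penalty $L^2/N$ is mixing-universal. Every mixing-universal penalty satisfies*

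$$
\mathrm{pen}_N(N^t)\ge N^{2t-1-o(1)}\qquad\text{for each } 0<t\le1/2 .
$$

PROOF: The first claim is Theorem 3.3. Suppose that $\mathrm{pen}_N(N^t)\le N^{2t-1-3\zeta}$ for some $0<\zeta<t$ and infinitely many $N$. Apply Theorem 4.1 with $a=N^{2t-1-\zeta}$, $\varepsilon=N^{2t-1-2\zeta}$ and $b/(1-b)<\zeta/2$. By (3), $\ln K\le N^t-1$ for large $N$. We may therefore form a list with $L(0)=1$ and $L(f^j)=N^t$.

Take $\eta=b/2$. On $\mathcal P$, (4) with $\beta=1$ gives risk $o(\varepsilon)$. On $\mathcal Q$, (4) with $\beta=b$ and $f=0$ gives risk at most $2N^\eta\varepsilon=o(a)$. This contradicts (d). $\square$

**COROLLARY 4.2 (the bound of Modha and Masry)** *Let $B>0$. Suppose that one estimator of memory $\lceil\ln N\rceil$ is required to satisfy*

$$
E[r(\hat m)]\le N^\eta\min_{f\in\Gamma_N}\left\{r(f)+\frac{L(f)}{N^{\beta/(\beta+1)}}\right\} \tag{5}
$$

*under Assumptions 2.1 and 2.2, for all $\beta\in(0,B]$, all $\eta>0$ and large $N$. This is possible for every list if and only if $B\le1$. For $\beta<1$, the estimator $\hat m_N$ satisfies (5) with $N^\eta$ replaced by $2$.*

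PROOF: Let $\beta\le1$. Since $r(\hat m_N)\le4$, only candidates with $L(f)\le4N^{\beta/(\beta+1)}$ matter. They lie in $\Gamma_N(\eta')$ for small $\eta'$, and they satisfy

$$
N^{\eta'}\frac{L(f)^2}N\le4N^{\eta'-\frac{1-\beta}{1+\beta}}\,\frac{L(f)}{N^{\beta/(\beta+1)}} .
$$

Theorem 3.3 with $\eta'$ small gives both positive claims.

Now let $B>1$, and put $\zeta=B/(B+1)-1/2>0$. Apply Theorem 4.1 with $b/(1-b)<\zeta/2$, $a=N^{-b/8}$ and $\varepsilon=N^{-b/4}$. Set $L(0)=1$, $L(f^j)=1+\ln K$ and $\eta=b/16$. On $\mathcal P$, (5) with $\beta=B$ gives risk $O(N^{\eta-\zeta/2})=o(\varepsilon)$. On $\mathcal Q$, (5) with $\beta=b$ gives risk at most $2N^\eta\varepsilon=o(a)$. This contradicts (d). $\square$

## V Discussion

**REMARK 5.1 (related works)**

- The effective number $N^{\beta/(\beta+1)}$ goes back to [16]. Meir [13] and Steinwart and Christmann [18] developed model selection and oracle inequalities for mixing data further. Merlevède, Peligrad and Rio [14, 15] proved sharper Bernstein inequalities by recursive blocking, an idea that we use in Lemma 6.4. Kengne and Wade [11] give two calibrations of a penalized network estimator: one for general $\beta$, based on $N^{\beta/(\beta+1)}$, and one for $\beta\ge1$, which loses only logarithms. The rate in Theorem 3.1 is therefore familiar for $\beta\ge1$. Our main contribution concerns unknown $\beta$.

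- Under other dependence conditions, the dependence coefficients need not enter the procedure or its leading error term. Baraud, Comte and Viennet [2] and Ziemann et al. [20] work with absolute regularity. Alquier and Wintenberger [1] were motivated by the same drawback of [17]. They use Gibbs estimators with Lipschitz predictors, for causal Bernoulli shifts and $\theta_\infty$-weakly dependent processes. Theorem 4.1 shows that, for general lists under strong mixing, a polynomial price is unavoidable.

- Mixing coefficients can be estimated consistently from one path [12]. By Theorem 4.1, no such estimate can be plugged in to recover the bound of Theorem 3.1 uniformly.

- Gibbs distributions are standard [5], and their temperature has been selected from the data for other purposes, such as misspecification [7]. Asking two samples to give the same answer is the idea of replicability [10]. For independent data, replicability has a quadratic cost [4, 21], and this helps to explain the square. In those works agreement is imposed on the algorithm. Theorem 4.1 imposes no such requirement.

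**REMARK 5.2 (high-dimensional regression)** The upper bounds use only that the predicted variable and the candidates are bounded, and that the candidates have memory at most $k$. They hold unchanged when a covariate series, with values in any measurable space, is observed as well and the joint process satisfies Assumption 2.1.

In that setting, the candidates of Theorem 4.1 are simply $K$ binary covariates. Selecting one of $K$ covariates thus costs $(\ln K)^2/N$, in place of $(\ln K)/N$, when the mixing rate is unknown. Strong mixing is a natural assumption here, because absolute regularity coefficients can degenerate as the dimension grows [9].

**REMARK 5.3 (scope)** The lower bound is a worst-case statement, and its processes and list depend on $N$. It does not say that particular smooth families, such as the neural networks and polynomials of [17], must pay the square.

Some limit on the memory of the estimator is needed in Theorem 4.1. Otherwise the past at which the estimator is evaluated could serve as a second sample.

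We have not optimized the factors $N^{o(1)}$, and we make no claim about computation. If $\beta\ge b$ is known for some $b<1/3$, then (3) still forces a polynomial price. We do not know its exact exponent.

## VI Derivations

In Sub-sections A–C, Assumptions 2.1 and 2.2 are in force and $N$ is large. All functions $f,f^*$ map $[-1,1]^k$ to $[-1,1]$. The positive constants $C$ and $c'$ may change from line to line, and they depend on the same quantities as $N_0$.

Fix a reference function $f^*$ and put $r^*=r(f^*)$. The *gain* of $f$ on an interval $J$ is

$$
G_J(f)=\sum_{i\in J}g_i(f),\qquad g_i(f)=(X_i-f_i^*)^2-(X_i-f_i)^2 .
$$

It is measurable with respect to $\mathcal F_J=\mathcal F_{(\min J-k,\max J)}$. Since $|g_i(f)|\le4|f_i-f_i^*|$, we have

$$
|g_i(f)|\le4,\qquad E g_i(f)=r^*-r(f),\qquad Eg_i(f)^2\le32(r(f)+r^*). \tag{6}
$$

### A Covariance and Moment Inequalities

Let $U$ be $\mathcal F_{(-\infty,0)}$-measurable and $V$ be $\mathcal F_{(j,\infty)}$-measurable. By [8, Theorem A.5 and Corollary A.2],

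$$
|\mathrm{Cov}(U,V)|\le4\alpha(j)\|U\|_\infty\|V\|_\infty, \tag{7}
$$

$$
|\mathrm{Cov}(U,V)|\le8\alpha(j)^{1-1/p-1/p'}\|U\|_p\|V\|_{p'}\qquad(1/p+1/p'<1). \tag{8}
$$

The following extension of (7) is due to Dehling and Philipp [6].

**LEMMA 6.1** *If $U$ and $V$, measurable as above, take values in the unit ball of $\ell^2$, then*

$$
|E\langle U,V\rangle-\langle EU,EV\rangle|\le8\alpha(j).
$$

PROOF: By approximation, assume that $U$ and $V$ take finitely many values. Let $D_{uv}=P[U=u,V=v]-P[U=u]P[V=v]$. By (7), $|\sum D_{uv}s_ut_v|\le4\alpha(j)$ for all scalars $s_u,t_v\in[-1,1]$. Grothendieck's inequality states that such a bound persists, up to a factor less than $2$, when $s_ut_v$ is replaced by an inner product of vectors in the unit ball. $\square$

For $0<\delta<1$, write $h=\lceil N^\delta\rceil$. Then $\alpha(h-k)$ tends to zero faster than any power of $N$.

**LEMMA 6.2** *Fix $0<\delta<1$ and an even integer $\nu\ge2$. For every $f$ and every interval $J$ with $|J|\le N$,*

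$$
\|G_J(f)-EG_J(f)\|_\nu\le CN^\delta\big(|J|(r(f)+r^*)+1\big)^{1/2}.
$$

PROOF: Split $J$ into its residue classes modulo $h$. Expand the $\nu$th power of the centered sum over one class into at most $N^\nu$ monomials. By (7), the mean of each differs by at most $4\nu8^\nu\alpha(h-k)$ from its value for independent summands. The total difference is at most $1$.

For independent summands, Rosenthal's inequality [8, Theorem 2.12] and (6) bound the $\nu$th moment by $C(|J|(r(f)+r^*)+1)^{\nu/2}$. Now add the $h$ classes by Minkowski's inequality. $\square$

### B An Exponential Inequality

We need exponential moments of the gain at values of $\lambda$ far above $N^\beta$. These can be dominated by rare long stretches on which $f^*$ predicts badly. The next lemma removes such stretches for all $f$ at once. The removed event depends only on nearby observations, although $m_\infty$ may depend on the infinite past.

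**LEMMA 6.3** *Fix $0<\delta<1$. There is a constant $c_0>0$ with the following property. For each interval $J$ with $|J|\le N$ there is an event $\mathcal E_J\in\mathcal F_J$ with $P[\mathcal E_J^c]\le N^{-5}$ such that, for all $f$ and all $0\le s\le c_0$,*

$$
E\big[e^{sG_J(f)}1_{\mathcal E_J}\big]\le2\exp\big(sN^{2\delta}(|J|r^*+1)\big).
$$

PROOF: *Step 1: a martingale bound.* We have

$$
g_i(f)=(f_i^*-\mu_i)^2-(f_i-\mu_i)^2+2(X_i-\mu_i)(f_i-f_i^*).
$$

Given the past, $X_i-\mu_i$ has mean zero and lies in an interval of length $2$. Hoeffding's lemma and the bound $(f_i-f_i^*)^2\le2(f_i-\mu_i)^2+2(f_i^*-\mu_i)^2$ give

$$
E\big[e^{g_i(f)/4}\mid\mathcal F_{(-\infty,i-1)}\big]\le e^{(f_i^*-\mu_i)^2/2}.
$$

Let $V=\sum_{i\in J}(f_i^*-\mu_i)^2$, so that $EV=|J|r^*$. For each subinterval $J'$ of $J$ we obtain $E\exp(G_{J'}(f)/4-V/2)\le1$. Hence

$$
P[G_{J'}(f)\ge x,\ V\le x/4]\le e^{-x/8}. \tag{9}
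$$

*Step 2: small sets of functions.* Let $y_0=N^{2\delta}(|J|r^*+1)$ and $t=\lceil8/\delta\rceil$. Fix an integer $y\in[y_0/2,4N]$ and put $x=y/(2t)$. Let $S$ be a set of at most $e^{x/16}$ functions. We claim that

$$
P\Big[\max_{f\in S}G_J(f)\ge y\Big]\le N^{-7}. \tag{10}
$$

Call a subinterval of $J$ *rich* if some $f\in S$ gains at least $x$ on it. By Markov's inequality and (9), a rich interval exists with probability at most

$$
4|J|r^*/x+N^2e^{-x/16}\le N^{-\delta}.
$$

Let $\tau_0=\min J-h$. Let $\tau_l$ be the smallest right endpoint of a rich interval starting at or after $\tau_{l-1}+h$, with $\tau_l=\infty$ if there is none. The event $\{\tau_l=i\}$ lies in $\mathcal F_{(-\infty,i)}$. The event that a rich interval starts at or after $i+h$ lies in $\mathcal F_{(i+h-k,\infty)}$. Summing over $i$ gives

$$
P[\tau_{l+1}<\infty]\le N^{-\delta}P[\tau_l<\infty]+N\alpha(h-k).
$$

Thus $P[\tau_t<\infty]\le N^{-7}$.

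If $\tau_t=\infty$, remove from $J$ the intervals $[\tau_l,\tau_l+h-1]$ with $l\ge1$ and $\tau_l$ finite. At most $t$ intervals remain, and none of them is rich. Since $x>4h$, every $f\in S$ then has $G_J(f)\le t(x+4h)<y$. This proves (10).

*Step 3: all functions.* Start with $S$ empty. As long as there is an $f$ for which $\{G_J(f)\ge y\}$ has probability more than $e^{-x/16}$ outside the event in (10), add it to $S$. This stops before $S$ has $e^{x/16}$ members. So the final event in (10) has probability at most $N^{-7}$.

Let $\mathcal E_J$ be the complement of the union of these final events over all $y$. Then $P[\mathcal E_J^c]\le N^{-5}$. Since $G_J(f)\le4N$, for every $f$ and every integer $y\ge y_0/2$ we have

$$
P[\{G_J(f)\ge y\}\cap\mathcal E_J]\le e^{-y/(32t)}.
$$

For $s\le c_0=1/(64t)$, the expectation in the lemma is therefore at most

$$
e^{sy_0}+\sum_{y\ge y_0/2}e^{s(y+1)-y/(32t)}\le2e^{sy_0}.\qquad\square
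$$

**LEMMA 6.4** *Fix $0<\zeta<\beta'$. Let $I$ be an interval of length $n\in[N/4,N]$, and suppose that*

$$
\varepsilon\ge1/N,\qquad r^*\le\varepsilon\ln N,\qquad0<\lambda\le N^{1-\zeta},\qquad\lambda\varepsilon\le N^{\beta'-\zeta}.
$$

*Put $u(f)=\min\{r(f)-r^*,\varepsilon\}$. There is an event $\mathcal E$ with $P[\mathcal E^c]\le N^{-3}$ such that, for all $f$,*

$$
E\left[\exp\left\{\lambda\left(\frac{G_I(f)}n+u(f)\right)\right\}1_{\mathcal E}\right]\le\exp\left(1+N^{\zeta/2}\frac{\lambda^2\varepsilon}N\right).
$$

PROOF: *Step 1: a tree of intervals.* Let $\delta=\zeta/10$ and $M=\lceil N^\delta\rceil$. Split $I$ into $2M$ consecutive intervals whose lengths differ by at most one. Split each of these in the same way, and continue. Put

$$
n_l=n(2M)^{-l},\qquad s_l=2^l\lambda/n,\qquad y_l=s_ln_l\varepsilon=\lambda\varepsilon M^{-l}.
$$

The intervals at level $l$ have length $\lfloor n_l\rfloor$ or $\lceil n_l\rceil$. Stop at the first level $d$ with $y_d\le N^{-3\delta}$. Then $d\le4+1/\delta$, so $s_l\le CN^{-\zeta}$ for $l\le d$. For $l<d$, since $\beta'\le1$,

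$$
n_{l+1}^{\beta'}\ge n^{\beta'}(2M)^{-l-1}\ge c'N^{\zeta-\delta}y_l\ge c'N^{\zeta-4\delta}. \tag{11}
$$

Also $n_d\varepsilon\ge1/4$. This is clear if $d=0$, and otherwise $n_d\varepsilon=y_{d-1}/(Ms_d)\ge c'N^{\zeta-4\delta}$.

Fix $f$, and write $u=u(f)$ and $\bar G_J=G_J(f)+|J|u$. For $J$ at level $l$, Lemma 6.3 gives

$$
E\big[e^{s\bar G_J}1_{\mathcal E_J}\big]\le2\exp(sN^{3\delta}n_l\varepsilon),\qquad0\le s\le c_0. \tag{12}
$$

Let $\mathcal E_J^*\in\mathcal F_J$ be the intersection of the events $\mathcal E_{J'}$ over $J$ and all its descendants. Take $\mathcal E=\mathcal E_I^*$, which does not depend on $f$. The tree has at most $2N$ nodes, so $P[\mathcal E^c]\le N^{-3}$.

Let $T_l$ be the maximum of $1$ and the numbers $E[e^{s_l\bar G_J}1_{\mathcal E_J^*}]$ for $J$ at level $l$. We must bound $T_0$.

*Step 2: the leaves.* For $J$ at level $d$, write $s_d\bar G_J=Y-v$, where

$$
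Y=s_d(G_J(f)-EG_J(f)),\qquad v=s_d|J|(r(f)-r^*-u)\ge0 .
$$

We have $s_d(|J|(r(f)+r^*)+1)\le v+Cy_d\ln N$. By Lemma 6.2, for each fixed even $\nu$,

$$
\|Y\|_\nu^2\le\kappa(v+y_d),\qquad\text{where }\kappa=N^{3\delta}s_d\le N^{-\delta}.
$$

Since $(1+v/2)^2\ge v+y_d$, a large choice of $\nu$ gives $P[Y>1+v/2]\le\kappa^{\nu/2}\le N^{-6}$. Considering the cases $Y\le1$, $1<Y\le1+v/2$ and $Y>1+v/2$, we find

$$
e^{Y-v}\le e^{-v}(1+Y+Y^2)+e^{1-v/2}Y^2+e^{Y-v}1_{\{Y>1+v/2\}}.
$$

All three terms are nonnegative. By (12), $E[e^{2(Y-v)}1_{\mathcal E_J}]\le2e^2$. Applying the Cauchy–Schwarz inequality to the last term gives

$$
E[e^{Y-v}1_{\mathcal E_J}]\le e^{-v}+4\kappa e^{-v/2}(v+y_d)+4N^{-3}.
$$

Finally, $1-e^{-v}\ge ve^{-v/2}$ and $4\kappa\le1$. Hence

$$
T_d\le1+4\kappa y_d+4N^{-3}. \tag{13}
$$

*Step 3: the recursion.* Let $J$ be at level $l<d$, with children $J_1,\dots,J_{2M}$. Put $U_j=\exp(s_{l+1}\bar G_{J_j})1_{\mathcal E_{J_j}^*}$. By the Cauchy–Schwarz inequality,

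$$
E\big[e^{s_l\bar G_J}1_{\mathcal E_J^*}\big]\le\Big(E\prod_{j\text{ odd}}U_j\Big)^{1/2}\Big(E\prod_{j\text{ even}}U_j\Big)^{1/2}.
$$

The $\sigma$-algebras of consecutive factors in either product are at least $n_{l+1}-k\ge n_{l+1}/2$ apart. Remove the factors one at a time, using (8) and Hölder's inequality. For either product this gives

$$
E\prod U_j\le\prod EU_j+8M\,\alpha(\lceil n_{l+1}/2\rceil)^{1/2}\prod\|U_j\|_{2M}.
$$

Since $2Ms_{l+1}\le c_0$, (12) gives $\prod\|U_j\|_{2M}\le2\exp(N^{3\delta}y_l)$. By (11), the mixing factor is at most $C\exp(-c'N^{\zeta-\delta}y_l)$. Because $y_l>N^{-3\delta}$, the whole error term is at most $N^{-3}$. Therefore

$$
\ln T_l\le M\ln T_{l+1}+N^{-3}.
$$

Now $M^d\le N$, $M^dy_d=\lambda\varepsilon$ and $\kappa\le CN^{3\delta}\lambda/N$. With (13), we conclude that

$$
\ln T_0\le M^d\big(4\kappa y_d+(4+d)N^{-3}\big)\le N^{\zeta/2}\lambda^2\varepsilon/N+1.\qquad\square
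$$

### C Proofs of Theorems 3.1, 3.2, and 3.3

In each proof, $\ell=L(f^*)+3\ln N$. Note that $\ell\le4L(f^*)\ln N$.

PROOF OF THEOREM 3.1: Fix $f^*\in\Gamma_N(\eta)$, let $I=\{k+1,\dots,N\}$, and set

$$
\lambda_0=N^{1-\eta/2},\qquad\varepsilon=\frac{r^*}{\ln N}+\frac{4\ell}{\lambda_0},\qquad\lambda=\min\Big\{\lambda_0,\frac{N^{\beta'-\eta/2}}\varepsilon\Big\}.
$$

Apply Lemma 6.4 with $\zeta=\eta/2$. If $r(f)>r^*+\varepsilon$, it gives

$$
E\big[e^{\lambda G_I(f)/|I|}1_{\mathcal E}\big]\le e^{1-3\lambda\varepsilon/4}.
$$

If $\tilde m_N=f$, then $G_I(f)/|I|\ge(L(f)-L(f^*))/\lambda_0\ge L(f)/\lambda_0-\varepsilon/4$. For such $f$, Markov's inequality yields

$$
P[\{\tilde m_N=f\}\cap\mathcal E]\le\exp\big(1-\lambda\varepsilon/2-\lambda L(f)/\lambda_0\big).
$$

The sum of these bounds over $f$ is at most $N^{-3}$. If $\lambda=\lambda_0$, this follows from (2) and $\lambda\varepsilon\ge4\ell$. Otherwise $\lambda\varepsilon=N^{\beta'-\eta/2}$, while $\Gamma_N(\eta)$ has at most $\exp(N^{\beta'-\eta})$ members. Hence $E[r(\tilde m_N)]\le r^*+\varepsilon+8N^{-3}$, which implies the theorem. $\square$

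PROOF OF THEOREM 3.2: Fix $\lambda\ge1$ in $\Lambda$. Let $f^*$ minimize $r(f)+(L(f)+3\ln N)/\lambda$ over $\Gamma_N$, and let $\rho=r^*+\ell/\lambda$ be the minimum. Define the nonrandom set

$$
\mathcal B=\{f\in\Gamma_N:r(f)>(1+\eta)\rho+N^{\eta-1}/2\}.
$$

Call $f$ *competitive* on $I_j$ if $G_{I_j}(f)/n\ge-\ell/\lambda$. By (2), the candidates that are not competitive have total $\pi_{j,\lambda}$-mass at most $e^{L(f^*)-\ell}=N^{-3}$.

If $f\in\mathcal B$ is competitive, then its gain exceeds its mean by at least $n(r(f)-\rho)\ge\eta\,n\,r(f)/2$. For $f\in\mathcal B$ we also have $r^*\le r(f)$ and $n\,r(f)\ge N^\eta/8$. By Lemma 6.2, with $\delta=\eta/4$ and $\nu$ large, each $f\in\mathcal B$ is competitive with probability at most $N^{-3}$.

Let $\xi_j=(\sqrt{\pi_{j,\lambda}(f)})_{f\in\mathcal B}$. This is an $\mathcal F_{I_j}$-measurable vector in the unit ball of $\ell^2$. Write $\xi_j=\xi_j'+\xi_j''$, where $\xi_j'$ keeps only the competitive coordinates. Then $\|\xi_j''\|\le N^{-3/2}$. By the Cauchy–Schwarz inequality,

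$$
\|E\xi_j'\|^2\le\sum_{f\in\mathcal B}N^{-3}E\pi_{j,\lambda}(f)\le N^{-3}.
$$

So $\|E\xi_j\|\le2N^{-3/2}$. The $\sigma$-algebras $\mathcal F_{I_1}$ and $\mathcal F_{I_2}$ are at least $N/4$ apart, and Lemma 6.1 gives

$$
E\sum_{f\in\mathcal B}\sqrt{\pi_{1,\lambda}(f)\pi_{2,\lambda}(f)}\le4N^{-3}+8\alpha(\lceil N/4\rceil)\le5N^{-3}.
$$

Now use Markov's inequality and a union bound over $\Lambda$. With probability at least $1-1/N$, this sum is at most $1/N$ for every $\lambda\ge1$ in $\Lambda$.

On that event, if $\hat\lambda\ge1$, the average defining $\hat m_N$ gives weight at most $2/N$ to the corresponding set $\mathcal B$. Since $r$ is convex and at most $4$,

$$
r(\hat m_N)\le(1+\eta)\rho+N^{\eta-1}/2+8/N,
$$

with $\rho$ evaluated at $\hat\lambda$. The theorem follows. $\square$

PROOF OF THEOREM 3.3: Fix $f^*\in\Gamma_N(\eta)$. We may assume that $N^\eta L(f^*)^2/N\le4$, since otherwise there is nothing to prove. Set

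$$
\varepsilon=\frac{r^*}{\ln N}+N^{\eta/2}\frac{\ell^2}N\le1,
$$

and let $\lambda$ be the power of two in $[\ell/\varepsilon,2\ell/\varepsilon)$. Then

$$
1\le\lambda\le N^{1-\eta/2},\qquad\ell\le\lambda\varepsilon\le8N^{\beta'-\eta}\ln N,\qquad\lambda^2\varepsilon/N\le4N^{-\eta/2}. \tag{14}
$$

We show that $A(\lambda)\ge1/2$ with probability at least $1-1/N$.

Put $W_j(f)=\lambda(G_{I_j}(f)/n+u(f))$. Apply Lemma 6.4 to $I_j$, with $\zeta=\eta/4$ and with $2\lambda$ in place of $\lambda$. It gives an event $\mathcal E_j$ with $P[\mathcal E_j^c]\le N^{-3}$ and

$$
E\big[e^{2W_j(f)}1_{\mathcal E_j}\big]\le9\quad\text{for all }f. \tag{15}
$$

Call $f$ *near* if $r(f)-r^*\le\varepsilon$, and *far* otherwise. The distribution $\pi_{j,\lambda}$ is proportional to

$$
w_j(f)=\exp\big(-L(f)-\lambda u(f)+W_j(f)\big).
$$

Compare this with the nonrandom weight $w(f)$, equal to $\exp(-L(f)-\lambda u(f))$ for near $f$ and to $0$ for far $f$. Its total mass satisfies $Z\ge w(f^*)=e^{-L(f^*)}$.

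For far $f$, (14) and (15) give

$$
E[w_j(f)1_{\mathcal E_j}]\le3e^{-L(f)-\ell}\le3N^{-3}Ze^{-L(f)}.
$$

For near $f$, the variable $W_j(f)$ is centered, and $r(f)+r^*\le3\varepsilon\ln N$. Lemma 6.2 with $\delta=\eta/16$, together with (14), gives $\|W_j(f)\|_\nu\le N^{-\eta/8}$ for each fixed $\nu$. Thus $P[|W_j(f)|>1/10]\le N^{-6}$, and by (15),

$$
E\big[|e^{W_j(f)}-1|\,1_{\{|W_j(f)|>1/10\}}1_{\mathcal E_j}\big]\le4N^{-3}.
$$

When $|W_j(f)|\le1/10$, we have $|e^{W_j(f)}-1|\le1/8$. Summing over all $f$ gives

$$
\|w_j-w\|_1/Z\le1/8+D_j,\qquad\text{where }D_j\ge0\text{ and }E[D_j1_{\mathcal E_j}]\le7N^{-3}.
$$

So, with probability at least $1-1/N$, we have $\|w_j-w\|_1\le Z/4$ for both $j$. After normalization, $\|\pi_{j,\lambda}-w/Z\|_1\le1/2$. It follows that

$$
A(\lambda)\ge\sum_f\min\{\pi_{1,\lambda}(f),\pi_{2,\lambda}(f)\}=1-\tfrac12\|\pi_{1,\lambda}-\pi_{2,\lambda}\|_1\ge\tfrac12 .
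$$

On this event $\hat\lambda\ge\ell/\varepsilon$. Theorem 3.2, applied with $\eta/2$, now yields

$$
E[r(\hat m_N)]\le(1+\eta/2)(r^*+\varepsilon)+N^{\eta/2-1}+8/N.
$$

For large $N$, this is at most $(1+\eta)r^*+N^\eta L(f^*)^2/N$. $\square$

### D Proof of Theorem 4.1

Auxiliary symbols are assigned afresh in this sub-section.

Both families are built from $K$ binary features with random biases. In $\mathcal P$ the biases are fixed forever, and a feature with the extreme bias is a perfect predictor. In $\mathcal Q$ the biases are redrawn about once every $10N$ steps, so a feature that looks perfect in the sample is useless on an independent copy.

The difficulty is to make $\mathcal Q$ mix at a rate that does not depend on $N$. We achieve this by hiding each level of bias among far more numerous features at the level just below it.

*The biases.* Set

$$
H=(10N)^{b/(1-b)},\qquad D=\lceil30\sqrt{Na}\rceil,\qquad\omega=\frac{\pi}{2D},\qquad\gamma=3H+\ln D.
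$$

For $1\le l\le D$, let $\theta_l=\sin^2(l\omega)$, so that $\theta_D=1$. Let $p$ be the distribution that gives $\theta_l$ a probability $p_l$ proportional to $e^{-\gamma l}$. Put $K=\lceil3/p_D\rceil$. Since $p_D\ge e^{-\gamma D}$, the bound (3) holds. The mean of $p$ satisfies

$$
\bar\theta\le\omega^2\sum_{l\ge1}l^2e^{-\gamma(l-1)}\le2\omega^2\le\frac1{180Na}. \tag{16}
$$

The maximal correlation of two random variables is the supremum of the correlations between functions of them. We use two facts about finitely valued variables.

- The squared maximal correlation is at most the $\chi^2$-divergence of the joint law from the product of the marginals. Indeed, that divergence is the sum of the squared nontrivial singular values of the conditional expectation operator.
- For independent pairs, the maximal correlation between the vector of first components and the vector of second components is the largest maximal correlation of a single pair [19].

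**LEMMA 6.5** *Let $\vartheta\sim p^{\otimes K}$. Given $\vartheta$, draw $n\le20NaH$ independent vectors in $\{0,1\}^K$, each having independent coordinates with means $\vartheta^1,\dots,\vartheta^K$. The maximal correlation between $\vartheta$ and these vectors is at most $e^{-H}$.*

PROOF: By the second fact, it suffices to treat one coordinate. For $1\le l<D$,

$$
\theta_{l+1}-\theta_l=\sin\omega\,\sin((2l+1)\omega)\le2\omega\sin(2l\omega)=4\omega\sqrt{\theta_l(1-\theta_l)}.
$$

Let $P_l$ be the law of $n$ independent bits of mean $\theta_l$. Then

$$
\sum_x\frac{P_{l+1}(x)^2}{P_l(x)}\le(1+16\omega^2)^n\le e^{H}.
$$

Let $\bar P=\sum_lp_lP_l$. The $\chi^2$-divergence equals

$$
\sum_l\sum_x\frac{p_lP_l(x)^2}{\bar P(x)}-1.
$$

The term $l=1$ is at most $1$, since $\bar P\ge p_1P_1$. Each other term is at most $e^{H-\gamma}$, since $\bar P\ge p_{l-1}P_{l-1}$. So the divergence is at most $De^{H-\gamma}=e^{-2H}$. $\square$

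*The common structure.* Each time $i$ has a type $T_i$. The types are independent, and equal $0$, $1$ and $*$ with probabilities $a$, $\varepsilon$ and $1-a-\varepsilon$. Given the types and the bias vectors $\vartheta_i$, the features $Z_i$ are drawn independently as follows.

- If $T_i=*$, then $Z_i=*$.
- If $T_i=0$, then $Z_i\in\{0,1\}^K$ has independent coordinates with means $\vartheta_i^1,\dots,\vartheta_i^K$.
- If $T_i=1$, then $Z_i\in\{0,1\}^K$ has independent coordinates with mean $\bar\theta$.

Each time also has a tag $U_i\in\{1,\dots,2M\}$, where $M=100(N+k)^2$, and a label $Y_i\in\{0,1\}$ that is a function of $(Z_i,U_i)$. These are specified below.

Fix an injection $\varphi$ from the finite set of pairs $(z,u)$ into $[1/2,1]$. Let $X_i=\pm\varphi(Z_i,U_i)$. Given all the variables above, the signs are independent, and the $i$th sign has mean $Y_{i-1}/(2\varphi(Z_i,U_i))$. Since $X_{i-1}$ determines $Y_{i-1}$, we get

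$$
\mu_i=Y_{i-1}/2,
$$

which is a function of $X_{i-1}$. This proves (a).

*The family $\mathcal P$.* There is one process $P_\vartheta$ for each $\vartheta\in\{\theta_1,\dots,\theta_D\}^K$ with some coordinate equal to $1$. Let $j$ be the first such coordinate. Take $\vartheta_i=\vartheta$ for all $i$, take independent uniform tags, and put

$$
Y_i=1\{Z_i\ne*,\ Z_i^j=0\}.
$$

For each $j\le K$, let $f^j(x)=1/2$ if $|x|=\varphi(z,u)$ with $z\ne*$ and $z^j=0$, and let $f^j(x)=0$ otherwise. Then $m_\infty$ is one of these functions. The process is a function of consecutive pairs of an i.i.d. sequence, which proves (b). Note that $Y_i=1\{T_i=1\}$ unless $T_i=1$ and $Z_i^j=1$.

*The family $\mathcal Q$.* There is one process $Q_S$ for each set $S$ of $M$ tags. Independently of everything else, each time is a *refresh* with probability $w=1/(10N)$. At a refresh, $\vartheta_i$ is drawn anew from $p^{\otimes K}$. Otherwise $\vartheta_i=\vartheta_{i-1}$.

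Given the types, the tags are drawn independently, uniformly on $S$ if $T_i=1$ and uniformly on the complement of $S$ otherwise. Put

$$
Y_i=1\{U_i\in S\}=1\{T_i=1\}.
$$

Then $r(0)=\varepsilon/4$. The next lemma completes the proof of (c).

**LEMMA 6.6** *Each $Q_S$ satisfies $\alpha(j)\le\exp(-j^b)$ for all $j\ge1$.*

PROOF: First consider the process $W_i=(T_i,Z_i)$. Let $A$ depend on $W_i$ for $i\le0$, and let $B$ depend on $W_i$ for $i\ge j$. Let $\mathcal G$ be generated by all types and refresh indicators. The variable $P[A\mid\mathcal G]$ depends only on those at times $i\le0$, and $P[B\mid\mathcal G]$ only on those at times $i\ge j$. These two variables are independent, so

$$
\mathrm{Cov}(1_A,1_B)=E\,\mathrm{Cov}(1_A,1_B\mid\mathcal G).
$$

The conditional covariance vanishes if one of the times $1,\dots,j$ is a refresh. In every case, $A$ and $B$ are independent given $\mathcal G$ and $\vartheta_0$. Hence the conditional covariance equals that of $1_A$ with a $[0,1]$-valued function of $\vartheta_0$.

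Let $n$ count the times of type $0$ from the last refresh at or before time $0$, up to and including time $0$. Given $\mathcal G$, the past depends on $\vartheta_0$ only through the $n$ corresponding feature vectors. By Lemma 6.5, the conditional covariance is at most $e^{-H}/4$ in absolute value if $n\le20NaH$. It is always at most $1/4$.

To bound $n$, go backward from time $0$ through the times that are of type $0$ or are refreshes. If $n>20NaH$, then none of the first $\lfloor20NaH\rfloor$ of them is a refresh. Since $w/a\le1/10$,

$$
P[n>20NaH]\le(1+w/a)^{-\lfloor20NaH\rfloor}\le e^{-H}.
$$

The count $n$ is independent of the refreshes after time $0$. Therefore $\alpha_W(j)\le(1-w)^je^{-H}/2$.

Now $X_i$ is a function of $W_{i-1}$, $W_i$ and noise that is independent from time to time. So, for $j\ge2$,

$$
\alpha(j)\le\alpha_W(j-1)\le e^{-jw-H}.
$$

If $j\ge(10N)^{1/(1-b)}$, then $jw\ge j^b$. Otherwise $H\ge j^b$. Finally, $\alpha(1)\le1/4<e^{-1}$. $\square$

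*Proof of (d).* Let primes denote an independent copy of the process. Then

$$
E[r(\hat m)]=E\big(\hat m(X'_{(-k,-1)})-Y'_{-1}/2\big)^2 .
$$

For $t=0,1$, let

$$
F_t=\{T'_{-1}=t,\ T'_{-2}=\dots=T'_{-k-1}=*\}.
$$

Since $(1-2a)^k\ge1/2$, we have $P[F_1]\ge\varepsilon/2$ and $P[F_0]\ge a/2$. On either event, the signs in the window $X'_{(-k,-1)}$ are independent and fair.

Define a *reference experiment* as follows. Draw $\vartheta\sim p^{\otimes K}$. Generate the sample with this constant bias vector, independent uniform tags, and labels $1\{T_i=1\}$. Independently, generate a window with uniform tags and fair signs. Its features are $k-1$ symbols $*$, followed by a vector of independent bits of mean $\bar\theta$. Let $\psi$ be the probability that $\hat m$, evaluated at this window, is at least $1/4$.

*Comparison with $\mathcal P$.* Draw $\vartheta$ from $p^{\otimes K}$ conditioned to have a coordinate equal to $1$. Generate the sample and the copy from $P_\vartheta$, and condition on $F_1$. This experiment can be coupled with the reference experiment so that the samples agree, the windows agree, and $Y'_{-1}=1$. By (16), the coupling fails with probability at most

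$$
(1-p_D)^K+(N+1)\varepsilon\bar\theta+\bar\theta\le0.1 .
$$

An estimate below $1/4$ then has squared error at least $1/16$. Hence

$$
\max_{\mathcal P}E[r(\hat m)]\ge\frac\varepsilon{32}(1-\psi-0.1). \tag{17}
$$

*Comparison with $\mathcal Q$.* Draw $S$ uniformly. Generate the sample and the copy from $Q_S$, and condition on $F_0$. Then $Y'_{-1}=0$. The vector $\vartheta'_{-1}$ has law $p^{\otimes K}$ and is independent of the sample. So $Z'_{-1}$ consists of independent bits of mean $\bar\theta$, exactly as in the reference experiment. Also, with probability at least $0.9$, none of the times $1,\dots,N$ is a refresh.

It remains to compare the $N+k$ visible tags. Given the types and features, their law is invariant under permutations of $\{1,\dots,2M\}$, because $S$ is uniform. They are distinct except with probability at most $(N+k)^2/(2M)$. The same two statements hold for independent uniform tags. Conditioned on being distinct, the tags are uniform over distinct tuples in both cases, so the two laws are within $0.01$ in total variation.

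This experiment can therefore be coupled with the reference experiment, with failure probability at most $0.11$. An estimate of at least $1/4$ now has squared error at least $1/16$. Hence

$$
\max_{\mathcal Q}E[r(\hat m)]\ge\frac a{32}(\psi-0.11). \tag{18}
$$

Divide (17) by $\varepsilon$ and (18) by $a$, and add. The result is at least $0.79/32>1/50$. This proves (d) and the theorem. $\square$

## References

[1] P. Alquier and O. Wintenberger, "Model selection for weakly dependent time series forecasting," *Bernoulli*, vol. 18, no. 3, pp. 883–913, 2012.

[2] Y. Baraud, F. Comte, and G. Viennet, "Adaptive estimation in autoregression or β-mixing regression via model selection," *Ann. Statist.*, vol. 29, pp. 839–875, 2001.

[3] A. R. Barron, "Complexity regularization with application to artificial neural networks," in *Nonparametric Functional Estimation and Related Topics*, G. Roussas, Ed., pp. 561–576, Dordrecht: Kluwer, 1991.

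[4] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, and J. Sorrell, "Stability is stable: Connections between replicability, privacy, and adaptive generalization," arXiv:2303.12921, 2023.

[5] O. Catoni, *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*, Institute of Mathematical Statistics, 2007.

[6] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *Ann. Probab.*, vol. 10, pp. 689–701, 1982.

[7] P. Grünwald, "The safe Bayesian: Learning the learning rate via the mixability gap," in *Proc. Algorithmic Learning Theory*, 2012.

[8] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*, New York: Academic Press, 1980.

[9] F. Han and W. B. Wu, "Probability inequalities for high dimensional time series under a triangular array framework," arXiv:1907.06577, 2019.

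[10] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *Proc. ACM Symp. Theory of Computing*, 2022.

[11] W. Kengne and M. Wade, "Deep learning from strongly mixing observations: Sparse-penalized regularization and minimax optimality," arXiv:2406.08321, 2024.

[12] A. Khaleghi and G. Lugosi, "Inferring the mixing properties of a stationary ergodic process from a single sample-path," *IEEE Trans. Inform. Theory*, vol. 69, 2023.

[13] R. Meir, "Nonparametric time series prediction through adaptive model selection," *Machine Learning*, vol. 39, pp. 5–34, 2000.

[14] F. Merlevède, M. Peligrad, and E. Rio, "Bernstein inequality and moderate deviations under strong mixing conditions," in *High Dimensional Probability V*, pp. 273–292, Institute of Mathematical Statistics, 2009.

[15] F. Merlevède, M. Peligrad, and E. Rio, "A Bernstein type inequality and moderate deviations for weakly dependent sequences," *Probab. Theory Related Fields*, vol. 151, pp. 435–474, 2011.

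[16] D. S. Modha and E. Masry, "Minimum complexity regression estimation with weakly dependent observations," *IEEE Trans. Inform. Theory*, vol. 42, no. 6, pp. 2133–2145, 1996.

[17] D. S. Modha and E. Masry, "Memory-universal prediction of stationary random processes," *IEEE Trans. Inform. Theory*, vol. 44, no. 1, pp. 117–133, 1998. Statement numbers refer to the manuscript of June 2, 1997.

[18] I. Steinwart and A. Christmann, "Fast learning from non-i.i.d. observations," in *Advances in Neural Information Processing Systems*, pp. 1768–1776, 2009.

[19] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, pp. 100–113, 1975.

[20] I. Ziemann, S. Tu, G. J. Pappas, and N. Matni, "Sharp rates in dependent learning theory: Avoiding sample size deflation for the square loss," arXiv:2402.05928, 2024.

[21] "Lower bounds for memorization, privacy and replicability from not-so-strong data processing inequalities," preprint, arXiv:2612.46744.
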